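# The Sample Complexity of Anonymous Methods for Stochastic Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction, notations and algorithm
   - 1.1 Introduction
   - 1.2 Algorithm and notations
2. Analysis
   - 2.1 Assumptions
   - 2.2 Comparison with other works
   - 2.3 Worst-case lower bounds
   - 2.4 Proof of the matching upper bound

Appendix A. The weights in Lemma 3

## 1 Introduction, notations and algorithm

### 1.1 Introduction

Split $[m]=\{1,\dots,m\}$ into index sets $\mathcal E$ and $\mathcal I$, and consider the smooth, possibly nonconvex problem

$$
\min_{x\in\mathbb R^n} f(x)=\mathbb E[\bar f(x,\xi^f)]\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le 0\ \ (i\in\mathcal I), \tag{1}
$$

where $c(x)=\mathbb E[\bar c(x,\xi^c)]\in\mathbb R^m$. Let $\mathcal P:\mathbb R^m\to\mathbb R^m$ keep the entries in $\mathcal E$ and replace those in $\mathcal I$ by their positive parts. The violation at $x$ is $V(x)=\|\mathcal P(c(x))\|$, and the KKT residual is

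$$
R(x)=\inf_{\lambda\in\mathbb R^m,\ \lambda_{\mathcal I}\ge0}\Big\{\|\nabla f(x)+\nabla c(x)^T\lambda\|+V(x)+\sum_{i\in[m]}|\lambda_ic_i(x)|\Big\}. \tag{2}
$$

**Definition 1.** A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E[R(\hat x)]\le\epsilon$.

The quadratic penalty method of Guo [8] finds such a point from $\tilde{\mathcal O}(\epsilon^{-6})$ samples, drawing a constant number per iteration. (Its multiplier $\rho\mathcal P(c(x))$ is admissible in (2), and it turns the last sum into the slackness term of [8].) That method applies variance reduction to a single object: a vector $C_k\in\mathbb R^m$ that tracks $c(x_k)$ entry by entry.

For equality constraints no such vector is needed. Alacaoglu and Wright [1] track the penalty gradient instead, and they store only vectors in $\mathbb R^n$. One may therefore hope to improve [8] by removing or shortening $C_k$ while keeping the batches small. The obvious gradient estimate is then biased, because $\mathcal P$ is nonlinear [6]. This observation alone does not exclude other penalties, bias corrections or subproblem solvers. The following model includes all of these, provided that they treat the constraints symmetrically.

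A *batch of size $b$* consists of $b$ fresh independent samples $(\xi^f,\xi^c)$. It is presented through the functions $\nabla\bar f(\cdot,\xi^f)$ and $\bar c(\cdot,\xi^c)$, which, along with the Jacobian of the latter, may be evaluated anywhere. Its constraint part is an $m\times b$ array of functions.

**Definition 2.** A method is *anonymous* if it receives each batch after the rows have been shuffled, within $\mathcal E$ and within $\mathcal I$, by a fresh and hidden uniform permutation. It may be randomized and may store every past batch. It may also choose the batch sizes $b_1,b_2,\dots$ and an almost surely finite stopping time adaptively.

An ordinary method is anonymous in effect whenever reordering the rows of the current batch leaves its update unchanged. Examples are the method of [1], mini-batch SQP steps, and mini-batch prox-linear steps [15] on a symmetric penalty. Momentum or variance reduction applied to any such direction also qualifies. Methods that keep a tracker, multiplier or slack variable for each constraint are not anonymous. Neither are methods that follow one constraint by its index over several iterations. Thus the restriction concerns labels, not the amount of storage.

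Under the smoothness, bounded-variance and regularity assumptions of Section 2.1, we prove the following.

1. With $m\ge2$ inequality constraints, no anonymous method with batches smaller than $m$ can guarantee accuracy $1/(2m^3)$, however long it runs. For fixed $m$ and batches of size at most $b$, it needs $\Omega(b^{1-m}\epsilon^{-2m})$ samples (Theorem 1). With four constraints and bounded batches this is already $\Omega(\epsilon^{-8})$. The hard instances are linear programs in one variable with exact derivatives.
2. For fixed $n$ and $m$, this bound is attained up to one logarithm for all $m\le b\le\epsilon^{-2}$, on nonconvex problems as well (Theorem 3). Equality constraints, in any number, need only $b=2$.
3. If $m$ is unrestricted and the problem constants are absolute, then $K$ anonymous batches of size $b$ leave a worst-case violation of order at least $(b\min\{b,\log 2K\})^{-1/2}$ (Theorem 2).
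4. For $m\ge5$, the tracker of [8] has the smallest dimension that escapes the first bound, among methods that respect relabeling and on whose state relabeling acts linearly (Corollary 1).

### 1.2 Algorithm and notations

The algorithm for the upper bound estimates the linearized exact penalty

$$
\ell_x(d)=\nabla f(x)^Td+\rho\,\|\mathcal P(c(x)+\nabla c(x)d)\|.
$$

Put $r=|\mathcal I|$ and $q=\max\{r,2\}$, and let $b\ge q$. Fix $(x,d)$. Each sample gives an unbiased estimate $\bar z=\bar c(x,\xi^c)+\nabla\bar c(x,\xi^c)d$ of $z=c(x)+\nabla c(x)d$. The entries of $\bar z$ cannot be averaged by index across shuffled batches, but a polynomial whose roots are the entries of $z_{\mathcal I}$ can be estimated.

Take $N$ batches. In batch $k$, form $r$ disjoint groups of $\lfloor b/r\rfloor$ samples. Let $Y_{k,i}$ be the average, over group $i$, of the $i$th displayed inequality entry of $\bar z$. Let $U_k$ and $U_k'$ be the averages of the displayed equality entries over two disjoint groups of $\lfloor b/2\rfloor$ samples. Define

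$$
\hat Q(t)=\frac1N\sum_{k=1}^N\prod_{i=1}^r(t-Y_{k,i}),\qquad \hat s=\frac1N\sum_{k=1}^NU_k^TU_k',\qquad \hat V=\Big(\hat s_++\sum_{i=1}^r(\operatorname{Re}t_i)_+^2\Big)^{1/2}, \tag{3}
$$

where $t_1,\dots,t_r$ are the complex roots of $\hat Q$. A part is omitted if its index set is empty. One estimate of $\ell_x(d)$ is $\rho\hat V$ plus the average of $\nabla\bar f(x,\xi^f)^Td$ over the $bN$ samples. Let $\hat\ell_x(d)$ be the median of $J$ independent such estimates, with $J$ odd.

**Algorithm 1** Anonymous descent for (1).

**Input:** $x_1$; integers $b,N,J,T$; positive scalars $\rho,\eta,\tau$; a finite subset $\mathcal D\ni0$ of the unit ball.

1. Draw $NJ$ batches of size $b$. They define $\hat\ell_x(d)$ for all $(x,d)$.
2. For $j=1,\dots,T$:
   - Choose $d_j\in\arg\min_{d\in\mathcal D}\hat\ell_{x_j}(d)$.
   - If $\hat\ell_{x_j}(0)-\hat\ell_{x_j}(d_j)\le3\tau$, return $x_j$.
   - Otherwise set $x_{j+1}=x_j+\eta d_j$.
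3. Return $x_{T+1}$.

The set $\mathcal D$ will be a grid, so the arithmetic cost is exponential in $n$. The purpose of the algorithm is to show that the sample bound is sharp.

**Notations.** We write $a_+=\max\{a,0\}$ and $\mathbf 1$ for the all-ones vector. The Jacobian $\nabla c(x)$ is $m\times n$. Norms are Euclidean for vectors and spectral for matrices. A tilde on $\mathcal O$ hides logarithmic factors.

## 2 Analysis

### 2.1 Assumptions

All constants below are positive.

**Assumption 1.** The maps $\nabla f$ and $\nabla c$ are Lipschitz, with constants $L_{\nabla f}$ and $L_{\nabla c}$.

**Assumption 2.** One has $\|\nabla f\|\le\kappa_{\nabla f}$ everywhere, $V(x_1)\le\Delta$, and $f\ge f(x_1)-\Delta$ on the feasible set.

**Assumption 3.** At every $x$, the estimates $\nabla\bar f$, $\bar c$ and $\nabla\bar c$ are unbiased. Their mean squared errors are at most $\delta_{\nabla f}^2$, $\delta_c^2$ and $\delta_{\nabla c}^2$.

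**Assumption 4.** For all $x,y$, one has $\mathbb E\|\bar c(x,\xi^c)-\bar c(y,\xi^c)\|^2\le L_{\bar c}^2\|x-y\|^2$. In particular, $\|\nabla c\|\le L_{\bar c}$.

**Assumption 5.** For all $x$, one has $\|\nabla c(x)^T\mathcal P(c(x))\|\ge\sigma_{\nabla c}V(x)$.

**Remark 1.** Only Assumption 2 differs from [8]. The constant $\Delta$ replaces the lower bound on the merit function assumed there. We also omit the global bound $\|c\|\le\kappa_c$, because together with Assumption 5 it makes every point feasible.

To see this, use Ekeland's argument. Suppose that $V$ is bounded and $V(x)>0$. A maximizer $y$ of $V(y)-\frac12\sigma_{\nabla c}\|y-x\|$ has $V(y)>0$ and $\|\nabla V(y)\|\le\frac12\sigma_{\nabla c}$. Assumption 5, however, gives $\|\nabla V(y)\|\ge\sigma_{\nabla c}$.

The analysis in [8] uses $\kappa_c$ only through the product $\kappa_cL_{\nabla c}$. It therefore covers affine constraints, including all the hard instances below.

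### 2.2 Comparison with other works

| | constraints | anonymous | batch size | samples |
|---|---|---|---|---|
| [1] | equality | yes | $\mathcal O(1)$ | $\tilde{\mathcal O}(\epsilon^{-5})$ |
| [11] | inequality | no | grows with $1/\epsilon$ | $\mathcal O(\epsilon^{-6})$ |
| [6, 8] | both | no | $\mathcal O(1)$ | $\tilde{\mathcal O}(\epsilon^{-6})$ |
| Theorem 1 | $m$ inequalities | all such methods | $b<m$ | no finite number suffices |
| Theorem 1 | $m$ inequalities | all such methods | at most $b$ | $\Omega(b^{1-m}\epsilon^{-2m})$ |
| Theorem 3 | $m$ inequalities | yes | $m\le b\le\epsilon^{-2}$ | $\tilde{\mathcal O}(b^{1-m}\epsilon^{-2m})$ |

Table 1: In the last three rows, $n$ and $m\ge2$ are fixed and $\epsilon$ is small. The bound of [1] also needs mean-square Lipschitz gradients. The bound of [11] concerns weakly convex problems, a Slater-type condition, and points near a KKT point.

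The best upper bound we know for equality constraints is $\mathcal O(\epsilon^{-3})$, under stronger smoothness and rank conditions [5]. The usual benchmark from below is the unconstrained $\Omega(\epsilon^{-4})$ bound on oracle calls [2]. It is not restricted to anonymous methods, and it says nothing about the type or number of constraints. The closest lower bounds for biased methods are those for conditional stochastic optimization [9]. There the bias is a parameter of the oracle, whereas our methods see unbiased sample functions in full. We know of no earlier lower bound for (1) whose exponent grows with the number of constraints.

Several of our tools come from other areas.

- Collision patterns of unlabeled samples depend only on power sums. This fact underlies the lower bounds of [13].
- The cosine nodes in Lemma 2 were used for Poisson binomial distributions in [7].
- Exponents equal to twice the degree of a separating invariant are familiar from orbit recovery [3].
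- Set systems with equal low-order intersections go back to [10]. The weights in Lemma 3 are those of Špalek [14] with one extra node, which we add to control the variance.
- The criticality measure in Lemma 5 is that of [4].

### 2.3 Worst-case lower bounds

Call an instance *normalized linear* if it has the following properties: $n=1$, $x_1=0$, $\mathcal E=\emptyset$ and $\bar f(x,\xi^f)=-x$; every $\bar c_i$ is affine with a deterministic slope; and Assumptions 1–4 hold with all constants equal to one.

**Definition 3.** Random vectors $W,W'\in\mathbb R^m$ form an *$(L,\gamma,v,\mu)$-pair* if:

- (i) the $m\times L$ matrices formed by $L$ independent copies of $W$, and of $W'$, have the same law after their rows are shuffled uniformly;
- (ii) $\min_i\mathbb E[W_i]=0$ and $\min_i\mathbb E[W_i']=\gamma>0$, and each minimum is attained by at least $\mu m$ indices;
- (iii) $\mathbb E\|W\|^2\le mv$ and $\mathbb E\|W'\|^2\le mv$.

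By deleting columns, (i) also holds for fewer than $L$ copies. The next lemma places such a pair inside a rare event. A batch is then useless unless it contains more than $L$ rare samples.

**Lemma 1.** Fix an $(L,\gamma,v,\mu)$-pair and $p\in(0,1]$, and put $g=\gamma\sqrt{p/v}$. In each of the following cases there are two normalized linear instances with the stated parameters:

- (a) $m$ constraints, $\sigma_{\nabla c}=\sqrt\mu$, and error measure $R$;
- (b) $2m$ constraints, $\sigma_{\nabla c}=\sqrt{\mu/2}$, and error measure $V$.

For every anonymous method, the expected error on at least one of the two instances is at least

$$
\frac{\sqrt\mu\,g}{4}\big(1-2p^{L+1}B\big),\qquad\text{where } B=\mathbb E\Big[\sum_k\binom{b_k}{L+1}\Big]\text{ on the first instance.} \tag{4}
$$

*Proof.* We first prove (a). Let $\theta$ be Bernoulli with mean $p$ and independent of $W$. The first instance is

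$$
\bar c(x)=\frac1{\sqrt m}\Big(x\mathbf 1-\frac{\theta W}{\sqrt{pv}}\Big), \tag{5}
$$

and the second has $W'$ in place of $W$. Thus $c_i(x)=(x-\beta_i)/\sqrt m$, where $\beta$ is $\sqrt{p/v}$ times the mean of $W$ or of $W'$. The solution $x_*=\min_i\beta_i$ equals $0$ in the first instance and $g$ in the second.

Conditions (ii) and (iii) give $\gamma^2\le v$, so $g\le1$. By (iii), the variance of (5) is at most one. Hence Assumptions 1–4 hold with unit constants.

Let $x>x_*$ and put $S=\frac1m\sum_i(x-\beta_i)_+=\nabla c(x)^T\mathcal P(c(x))$. By (ii), $S\ge\mu(x-x_*)$, and

$$
\mu(x-x_*)^2\le V(x)^2\le(x-x_*)S\le S^2/\mu. \tag{6}
$$

This proves Assumption 5. Now let $x\le x_*$ and $\lambda\ge0$, and put $\nu=\sum_i\lambda_i/\sqrt m$. The expression in (2) is at least $|1-\nu|+\nu(x_*-x)\ge\min\{1,x_*-x\}$. Together with (6), this gives

$$
R(x)\ge\sqrt\mu\,\min\{1,|x-x_*|\}\quad\text{for all }x.
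$$

So at any point the residuals of the two instances add up to at least $\sqrt\mu\,g$.

We couple the runs on the two instances by using the same internal randomness and the same variables $\theta$. While the runs agree, they request the same batch size $b_k$. If at most $L$ of the variables $\theta$ in this batch equal one, then by (i) the two shuffled batches have the same conditional law, and we take them to be equal. Given the past, more than $L$ ones occur with probability at most $\binom{b_k}{L+1}p^{L+1}$.

The outputs therefore coincide with probability at least $1-p^{L+1}B$. The two expected errors add up to at least $\sqrt\mu\,g(1-p^{L+1}B)$, which implies (4).

For (b), take $\theta,\theta',W,W'$ independent, with $\theta'$ distributed as $\theta$. The first instance is

$$
\bar c(x)=\frac1{\sqrt{2m}}\Big(x\mathbf 1-\frac{\theta W}{\sqrt{pv}},\ \ (g-x)\mathbf 1-\frac{\theta'W'}{\sqrt{pv}}\Big),
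$$

and the second exchanges $W$ and $W'$. The feasible sets are $\{0\}$ and $\{g\}$, and Assumptions 1–4 hold as before. At any $x$, only one half of the constraints can be violated. The argument for (6), with $\mu/2$ in place of $\mu$, gives Assumption 5 and $V(x)\ge\sqrt{\mu/2}\,|x-x_*|$.

Couple each half as above, and then apply one common uniform shuffle to all $2m$ rows. The outputs coincide with probability at least $1-2p^{L+1}B$, and (4) follows. □

**Lemma 2.** For every $m\ge2$ there is an $(m-1,\gamma,\frac1m,\frac1m)$-pair in $\mathbb R^m$ with $\gamma\ge4/m^3$.

*Proof.* For $i\in[m]$ set

$$
a_i=\frac1m\Big(1-\cos\frac{2i\pi}{m}\Big),\qquad a_i'=\frac1m\Big(1-\cos\frac{(2i+1)\pi}{m}\Big).
$$

The average of a trigonometric polynomial of degree below $m$ over $m$ equally spaced angles is its constant term. Hence $a$ and $a'$ are probability vectors, and

$$
\sum_ia_i^j=\sum_i(a_i')^j\quad\text{for }j=1,\dots,m-1. \tag{7}
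$$

Let $W$ be the coordinate vector $e_\zeta$ with $\zeta\sim a$, and define $W'$ likewise from $a'$. Condition (iii) holds with $v=1/m$. Condition (ii) holds with $\mu=1/m$ and $\gamma=\frac2m\sin^2\frac\pi{2m}\ge4/m^3$.

For (i), draw $\zeta_1,\dots,\zeta_{m-1}$ independently. Up to row order, the matrix $(e_{\zeta_1},\dots,e_{\zeta_{m-1}})$ is determined by the partition of $[m-1]$ that records which draws are equal. For any partition, the probability that the draws are constant on each block $A$ is $\prod_A\sum_ia_i^{|A|}$. By (7), this is the same for $a'$. These probabilities determine the law of the recorded partition, by induction from the coarsest partition to the finest. □

**Theorem 1.** Let $m\ge2$ and $0<\epsilon\le1/(2m^3)$. Suppose that an anonymous method guarantees either

- (a) $\mathbb E[R(\hat x)]\le\epsilon$ on all normalized linear instances with $m$ constraints and $\sigma_{\nabla c}=m^{-1/2}$, or
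- (b) $\mathbb E[V(\hat x)]\le\epsilon$ on all normalized linear instances with $2m$ constraints and $\sigma_{\nabla c}=(2m)^{-1/2}$.

Then, on one of these instances,

$$
\mathbb E\Big[\sum_k\binom{b_k}{m}\Big]\ge\frac14\,(2m^3\epsilon)^{-2m}. \tag{8}
$$

In particular, the batches cannot all be smaller than $m$. If they all have size at most $b$, the expected number of samples is at least $\frac14b^{1-m}(2m^3\epsilon)^{-2m}$.

*Proof.* Apply Lemma 1 to the pair of Lemma 2 with $p=(2m^3\epsilon)^2$. Then $\sqrt\mu\,g=\gamma\sqrt p\ge8\epsilon$, so (4) gives $\epsilon\ge\frac14\sqrt\mu\,g(1-2p^mB)$ and hence $1-2p^mB\le\frac12$. This is (8). The last claim follows from $\binom{b_k}m\le b^{m-1}b_k$. □

**Remark 2.** Part (b) concerns feasibility alone. It therefore also applies to the weaker measure in [8, Definition 1], which does not charge for multipliers on inactive constraints. The noise in (5) has bounded variance, as Assumption 3 requires, but its higher moments are not bounded uniformly in $\epsilon$. With labels the instances are easy: averaging each row gives accuracy $\epsilon$ from $\mathcal O(\epsilon^{-2})$ single samples, for fixed $m$.

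Next we allow a short tracker. Consider a method that receives *unshuffled* batches $\mathcal B_k$ and updates a state by

$$
(y_{k+1},u_{k+1})=\Phi_k(y_k,u_k,\mathcal B_k).
$$

Here $u_k\in\mathbb R^s$, while $y_k$ is arbitrary and includes the random seed. The batch sizes, the stopping time and the output are determined by the state.

Call the method *equivariant with tracker dimension $s$* if there is a linear representation $\Pi\mapsto A_\Pi$ on $\mathbb R^s$ of the permutations of $[m]$ such that

$$
\Phi_k(y,u,\mathcal B)=(y',u')\quad\Longrightarrow\quad\Phi_k(y,A_\Pi u,\Pi\mathcal B)=(y',A_\Pi u').
$$

For $\mathcal E=\emptyset$, the method of [8] has this form with $s=m-1$. The mean entry of $C_k$ goes into $y_k$, and the centered part of $C_k$ is $u_k$.

**Corollary 1.** For $m\ge5$, Theorem 1(a) also holds for every equivariant method with tracker dimension $s\le m-2$.

*Proof.* For $m\ge5$, every irreducible complex representation of the symmetric group, other than the trivial and sign representations, has dimension at least $m-1$ [12]. Hence $A_\Pi$ is the identity for every even $\Pi$. The run is therefore unchanged if each batch is shuffled by a uniform *even* permutation. It suffices to check that the pair in Lemma 2 satisfies (i) for such shuffles.

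If $\zeta_1,\dots,\zeta_{m-1}$ are not all distinct, the matrix has two zero rows. Its orbit under even permutations is then its whole orbit. If they are all distinct, the orbit splits into two orbits under even permutations. Exchanging $\zeta_1$ and $\zeta_2$ swaps these two and preserves the law. Each thus carries half the probability of the whole orbit, for $a$ and for $a'$ alike. □

The regularity constant in Theorem 1 decreases with $m$. A different pair removes this dependence.

**Lemma 3.** There is an absolute constant $C_0$ with the following property. For every integer $L\ge1$, with $D=3L^2$, there is an $(L,\frac1D,\frac{C_0}D,\frac1{C_0})$-pair in some dimension $m$.

*Proof.* Appendix A gives rational weights $w_0,\dots,w_D$ such that

$$
w_0=1,\qquad w_1\le-1,\qquad\sum_t(1+t)|w_t|\le C_0,\qquad\sum_tw_t\binom tj=0\quad(0\le j\le L). \tag{9}
$$

Choose a positive integer $M$ for which every $M|w_t|/\binom Dt$ is an integer. Form two lists of subsets of $[D]$. Each subset of size $t$ appears $M|w_t|/\binom Dt$ times, in the first list if $w_t>0$ and in the second if $w_t<0$. By (9) with $j=0$, the lists have a common length $m$, and $M\le m\le C_0M$.

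Let $\zeta$ be uniform on $[D]$. Let $W_i$ indicate that the $i$th set of the first list contains $\zeta$, and define $W_i'$ from the second list. A set $A$ gives an entry with mean $|A|/D$.

The first list contains $M$ empty sets. The second contains no empty set and at least $M$ singletons. This proves (ii). Both second moments are at most $M\sum_tt|w_t|/D\le mC_0/D$, which proves (iii).

For (i), let $S\subseteq[D]$ have size $j\le L$. The number of listed sets of size $t$ that contain $S$ is $M|w_t|\binom tj/\binom Dj$. By (9), the two lists have equally many sets containing $S$. By inclusion–exclusion, for every such $S$ the two lists of intersections $A\cap S$ agree up to order. Taking $S=\{\zeta_1,\dots,\zeta_L\}$ shows that the two matrices built from the same draws differ only by a row permutation. □

**Theorem 2.** There are absolute constants $c_0,\sigma_0>0$ such that, for all integers $b,K\ge1$, the following holds. There are two normalized linear instances with $\sigma_{\nabla c}=\sigma_0$, whose number of constraints depends on $b$ and $K$. Every anonymous method that uses at most $K$ batches, each of size at most $b$, satisfies on one of them

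$$
\mathbb E[V(\hat x)]\ge\frac{c_0}{\sqrt{b\,\min\{b,\lceil\log_22K\rceil\}}}.
$$

*Proof.* Put $L=\min\{b,\lceil\log_22K\rceil\}$ and $p=L/(8b)$. Apply Lemma 1(b) to the pair of Lemma 3, so that $\sigma_0=(2C_0)^{-1/2}$.

If $L=b$, then $B=0$. Otherwise $2^L\ge2K$, and

$$
p^{L+1}B\le K\Big(\frac{ebp}{L+1}\Big)^{L+1}\le K2^{-L-1}\le\frac14.
$$

Moreover, $\sqrt\mu\,g=C_0^{-1}\sqrt{p/D}=C_0^{-1}(24bL)^{-1/2}$. Hence (4) gives the claim with $c_0=1/(40C_0)$. □

Consequently, an anonymous guarantee that is uniform in $m$, as the guarantee in [8] is, requires $b=\Omega(\epsilon^{-1})$ regardless of the number of batches. If that number is polynomial in $1/\epsilon$, it requires $b=\Omega(\epsilon^{-2}/\log\epsilon^{-1})$.

### 2.4 Proof of the matching upper bound

**Lemma 4.** Suppose that $\mathbb E[\bar z]=z$ and $\mathbb E\|\bar z-z\|^2\le\delta^2$. Let $b\ge q$, $h>0$ and

$$
N\ge144\,q\Big(1+\frac{3\delta^2}{bh^2}\Big)^q. \tag{10}
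$$

Then the estimate (3) satisfies $\big|\hat V-\|\mathcal P(z)\|\big|\le5q^{3/2}h$ with probability at least $7/8$.

*Proof.* Condition on the shuffles. We begin with the inequality part, assuming $r\ge1$.

The variables $Y_{k,i}$ are independent. For each $k$, their means are the entries of $z_{\mathcal I}$ in some order, and their variances sum to at most $\delta^2/\lfloor b/r\rfloor\le2r\delta^2/b$. Therefore

$$
\mathbb E[\hat Q(t)]=Q(t):=\prod_{i\in\mathcal I}(t-z_i).
$$

Let $\Omega_a\subset\mathbb C$ be the union of the open discs of radius $a$ around the roots of $Q$, and put $E=\hat Q/Q-1$. For $t\notin\Omega_h$, independence and the arithmetic–geometric mean inequality give

$$
\mathbb E|E(t)|^2\le\frac1{N^2}\sum_{k=1}^N\prod_{i=1}^r\Big(1+\frac{\operatorname{Var}Y_{k,i}}{h^2}\Big)\le\frac1N\Big(1+\frac{2\delta^2}{bh^2}\Big)^r\le\frac1{144q}. \tag{11}
$$

If $t\in\partial\Omega_{2h}$, the open disc of radius $h$ around $t$ lies in $\Omega_{3h}\setminus\Omega_h$, and $E$ is holomorphic on that disc. The mean value property yields

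$$
\sup_{t\in\partial\Omega_{2h}}|E(t)|^2\le\frac1{\pi h^2}\int_{\Omega_{3h}\setminus\Omega_h}|E|^2.
$$

The domain of integration has area at most $9\pi rh^2$. By (11), the right-hand side has expectation at most $1/16$. So, with probability at least $15/16$, one has $|E|<1$ on all of $\partial\Omega_{2h}$.

On this event, none of the monic polynomials $Q+\alpha(\hat Q-Q)$ with $\alpha\in[0,1]$ vanishes on $\partial\Omega_{2h}$. By continuity of roots, each component of $\Omega_{2h}$ contains equally many roots of $Q$ and of $\hat Q$. A component has diameter at most $4rh$, so the roots can be paired within that distance. Hence

$$
\Big|\Big(\sum_i(\operatorname{Re}t_i)_+^2\Big)^{1/2}-\|(z_{\mathcal I})_+\|\Big|\le4r^{3/2}h. \tag{12}
$$

For the equality part, put $a=\|z_{\mathcal E}\|$ and $s^2=3\delta^2/b\ge\delta^2/\lfloor b/2\rfloor$. The product $U_k^TU_k'$ has mean $a^2$ and variance at most $2a^2s^2+s^4$. If $|\sqrt{\hat s_+}-a|>h$, then $|\hat s-a^2|>h\max\{a,h\}$. By Chebyshev's inequality, this has probability at most $(1+s^2/h^2)^2/N\le1/16$. Combining this with (12) proves the lemma. □

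From now on set

$$
\rho=\frac{2(\kappa_{\nabla f}+1)}{\sigma_{\nabla c}},\qquad\phi=f+\rho V,\qquad\chi(x)=\ell_x(0)-\min_{\|d\|\le1}\ell_x(d).
$$

**Lemma 5.** Under Assumptions 1–5, the following hold.

1. $\phi(x_1)-\inf\phi\le(1+\rho)\Delta$.
2. With $L_\phi=L_{\nabla f}+\rho L_{\nabla c}$, for $\|d\|\le1$ and $\eta\in[0,1]$,
$$\phi(x+\eta d)\le\phi(x)-\eta\big(\ell_x(0)-\ell_x(d)\big)+\tfrac12L_\phi\eta^2.$$
3. If $\chi(x)<1$, then $R(x)\le\big(1+(1+\rho)L_{\bar c}^2/\sigma_{\nabla c}\big)\chi(x)$.

*Proof.* For item 1, fix $x$ and let $y$ minimize $V(y)+\frac12\sigma_{\nabla c}\|y-x\|$. If $V(y)>0$, then $\|\nabla V(y)\|\le\frac12\sigma_{\nabla c}$, contrary to Assumption 5. So $y$ is feasible and $\|y-x\|\le2V(x)/\sigma_{\nabla c}$. This gives $\phi(x)\ge f(y)\ge f(x_1)-\Delta$, while $\phi(x_1)\le f(x_1)+\rho\Delta$.

For item 2, Assumption 1 and the fact that $\mathcal P$ is 1-Lipschitz give

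$$\phi(x+\eta d)\le f(x)+\ell_x(\eta d)+\tfrac12L_\phi\eta^2.$$

The claim follows because $\ell_x$ is convex and $\phi(x)=f(x)+\ell_x(0)$.

For item 3, we omit the argument $x$. Suppose that $V>0$. Let $d$ have length $t=\min\{1,\sigma_{\nabla c}V/L_{\bar c}^2\}$ and direction $-\nabla c^T\mathcal P(c)$. Since $\|\mathcal P(c+w)\|\le\|\mathcal P(c)+w\|$ for all $w$, Assumption 5 gives

$$
\|\mathcal P(c+\nabla c\,d)\|^2\le V^2-2t\sigma_{\nabla c}V+t^2L_{\bar c}^2\le V^2-t\sigma_{\nabla c}V.
$$

Thus $\|\mathcal P(c+\nabla c\,d)\|\le V-t\sigma_{\nabla c}/2$, and $\chi\ge t(\rho\sigma_{\nabla c}/2-\kappa_{\nabla f})=t$. As $\chi<1$, we obtain

$$V\le L_{\bar c}^2\chi/\sigma_{\nabla c}. \tag{13}$$

This also holds when $V=0$.

Next, $\rho\|\mathcal P(z)\|$ is the maximum of $\lambda^Tz$ over $\|\lambda\|\le\rho$ and $\lambda_{\mathcal I}\ge0$. By the minimax theorem, some such $\lambda$ satisfies

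$$\chi=\rho V-\lambda^Tc+\|\nabla f+\nabla c^T\lambda\|.$$

Moreover, $\sum_i|\lambda_ic_i|=2\sum_i(\lambda_ic_i)_+-\lambda^Tc\le2\rho V-\lambda^Tc$. Hence $R\le\chi+(1+\rho)V$, and (13) completes the proof. □

**Theorem 3.** Suppose that Assumptions 1–5 hold. Let $q=\max\{|\mathcal I|,2\}$, $b\ge q$ and $\epsilon\in(0,\frac12]$. With suitable parameters, Algorithm 1 returns an $\epsilon$-stationary point from

$$
\mathcal O\Big(\Big(1+\frac1{b\epsilon^2}\Big)^q\log\frac1\epsilon\Big) \tag{14}
$$

shuffled batches of size $b$. If new batches are drawn at every iteration, so that each sample is evaluated at one point only, the bound is multiplied by $\mathcal O(\epsilon^{-2})$. The hidden constants depend only on $n$, $q$ and the constants in Assumptions 1–5.

*Proof.* Let $\tau\in(0,\frac16)$. The function $\ell_x$ is Lipschitz with constant $G=\kappa_{\nabla f}+\rho L_{\bar c}$. Put $h_0=\tau/(G\sqrt n)$, and let $\mathcal D$ be the intersection of $h_0\mathbb Z^n$ with the unit ball. Rounding coordinates toward zero shows that

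$$\min_{\mathcal D}\ell_x\le\min_{\|d\|\le1}\ell_x+\tau.$$

Set

$$
\eta=\min\{1,\tau/L_\phi\},\qquad T=\Big\lceil\frac{2(1+\rho)\Delta}{\eta\tau}\Big\rceil+1.
$$

Apply Lemma 4 with $\delta=\delta_c+\delta_{\nabla c}$ and $h=\tau/(10\rho q^{3/2})$. Let $N$ be the smallest integer that satisfies both (10) and $N\ge32\delta_{\nabla f}^2/(b\tau^2)$. For fixed $(x,d)$, the constraint term and the objective term then each have error at most $\tau/2$ with probability at least $7/8$. By Hoeffding's inequality, the median satisfies

$$
\mathbb P\big(|\hat\ell_x(d)-\ell_x(d)|>\tau\big)\le e^{-J/8}.
$$

All iterates lie in $x_1+\eta h_0\mathbb Z^n$, within distance $\eta T$ of $x_1$. So every pair $(x,d)$ used by the algorithm belongs to a deterministic set of at most $H=(1+2T/h_0)^{2n}$ pairs. Let $J$ be the smallest odd integer with $J\ge8\ln(HT^2/\tau)$. With probability at least $1-\tau/T$, every estimate used has error at most $\tau$. The same holds when batches are redrawn, by a further union bound over the $T$ iterations.

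On this event, every step taken has $\ell_{x_j}(0)-\ell_{x_j}(d_j)>\tau$. By Lemma 5(2), it lowers $\phi$ by at least $\eta\tau/2$. By Lemma 5(1), the algorithm therefore stops inside the loop. At the returned point,

$$\chi\le3\tau+2\tau+\tau<1,$$

so Lemma 5(3) gives $R=\mathcal O(\tau)$.

Outside this event, the choice $\lambda=0$ gives $R\le\kappa_{\nabla f}+\Delta+L_{\bar c}T$. This contributes $\mathcal O(\tau)$ to the expectation. Taking $\tau$ to be a small constant times $\epsilon$ yields $\mathbb E[R(\hat x)]\le\epsilon$.

The number of batches is $NJ$, which is (14). With redrawing it is at most $TNJ$, and $T=\mathcal O(\epsilon^{-2})$. □

**Remark 3.** We record how closely the bounds match.

1. Fix $n$ and $m=|\mathcal I|\ge2$, with the constants of Theorem 1(a). The lower bound extends to dimension $n$ by adding unused variables. Theorems 1 and 3 then show that anonymous methods can guarantee every accuracy if and only if $b\ge m$. For small $\epsilon$ and $m\le b\le\epsilon^{-2}$, their sample complexity is $b^{1-m}\epsilon^{-2m}$, up to a factor $\mathcal O(\log\epsilon^{-1})$.
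2. If $b\ge32(\rho^2\delta^2+\delta_{\nabla f}^2)/\tau^2$, one may take $N=1$ and let $\hat V$ be the violation of the batch mean of $\bar z$. Chebyshev's inequality then replaces Lemma 4, and no constant depends on $m$. For fixed $n$, the batch size $\epsilon^{-2}/\log\epsilon^{-1}$ forced by Theorem 2 is thus sharp up to the logarithm.
3. For anonymous methods that evaluate each sample at one point only, a gap of $\tilde{\mathcal O}(\epsilon^{-2})$ remains between our bounds.

## A The weights in Lemma 3

Let $\mathcal N=\{0,1,4,\dots,L^2\}\cup\{2,3\}$, a subset of $\{0,\dots,3L^2\}$ with $L+3$ elements. Put $w_t=0$ for $t\notin\mathcal N$, and

$$
w_t=\frac{\prod_{s\in\mathcal N\setminus\{0\}}s}{\prod_{s\in\mathcal N\setminus\{t\}}(s-t)}\qquad(t\in\mathcal N).
$$

The sum $\sum_tw_tP(t)$ is a constant multiple of the divided difference of $P$ on $\mathcal N$. It therefore vanishes for every polynomial $P$ of degree at most $L+1$, which gives the last condition in (9). Clearly $w_0=1$ and $w_1<0$.

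For $1\le j\le L$, one has $\prod_{0\le i\le L,\,i\ne j}|i^2-j^2|=\frac12(L-j)!\,(L+j)!$. Hence

$$
|w_{j^2}|=\frac{12}{|j^2-2|\,|j^2-3|}\cdot\frac{(L!)^2}{(L-j)!\,(L+j)!}\le\frac{12}{|j^2-2|\,|j^2-3|}.
$$

In particular $|w_1|=6L/(L+1)\ge3$, and $\sum_{j\ge1}(1+j^2)|w_{j^2}|$ is bounded independently of $L$. Finally,

$$
|w_2|=3\prod_{j=1}^L\frac{j^2}{|j^2-2|},\qquad|w_3|=2\prod_{j=1}^L\frac{j^2}{|j^2-3|}.
$$

Both products converge as $L\to\infty$, because $\sum_jj^{-2}<\infty$. This proves (9).
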